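# On the Minimal Penalty for Model Selection in Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalty needed for strongly consistent model selection is governed by the robust deviance, the reduction in loss obtained by fitting a correct model. Qian and Künsch showed that Huber's deviance is almost surely $O(\log\log n)$ for bounded weighted regressors, under some regularity conditions. For every positive nondecreasing sequence $C_n$, we give a necessary and sufficient condition for the deviance to be almost surely $O(C_n)$. The condition is the convergence of two series computed from the law of one observation. We assume i.i.d. observations, a nonnegative convex loss, and a fixed dimension, scale and weight function. No moment, curvature or smoothness condition is used. The series determine the upper limit within a factor depending only on the dimension, and exactly when single observations are negligible.

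We apply this to Huber's loss with errors that are independent of the regressors, have a centered score, and put mass on the quadratic part of the loss. The robust BIC is then strongly consistent for all coefficients and all nondegenerate designs if and only if the errors have a finite mean. We also find the critical penalty rate when both errors and regressors have power tails.

*Key words and phrases:* model selection, robust regression, strong consistency, law of the iterated logarithm, leverage point, Helly's theorem.

## 1 Introduction

A selection criterion must charge more for a superfluous variable than that variable can gain by chance. In regular problems the gain is of order $\log\log n$. Robust methods, however, are meant for data with gross errors in both the response and the regressors. There the size of the gain, and even the consistency of BIC, is in question. In this paper we determine the order of the gain for an arbitrary distribution of the data.

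We use the framework of Qian and Künsch (1996). Let

$$y_i=x_i^t\beta+r_i, \tag{1.1}$$

where the pairs $(x_i,r_i)\in\mathbb R^p\times\mathbb R$ are i.i.d. A model is a subset $\alpha$ of $\{1,\dots,p\}$, of size $p_\alpha$; we admit the empty set. The optimal model is $\alpha_0=\{j:\beta_j\ne0\}$. A model is *correct* if it contains $\alpha_0$, and *wrong* otherwise.

Fix a scale $\sigma>0$, a weight function $w(x)\in(0,1]$ and a convex loss $\rho:\mathbb R\to[0,\infty)$. The selected model $\hat\alpha$ minimizes

$$R_n(\alpha)+C(n,\alpha),\qquad R_n(\alpha)=\inf_\gamma\sum_{i=1}^n\rho\Big\{\frac{w(x_i)}{\sigma}(y_i-x_{\alpha i}^t\gamma)\Big\}. \tag{1.2}$$

The criterion is *strongly consistent* if almost surely $\hat\alpha=\alpha_0$ for all large $n$. The main example is Huber's loss, which equals $t^2/2$ for $|t|\le c$ and $c|t|-c^2/2$ otherwise. We write $\psi$ for its derivative. With this loss, the penalty $\frac12p_\alpha\log n$ gives the robust BIC, or RBIC (Machado, 1993).

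For a correct model $\alpha$ of size $d\ge1$, put $z_i=w(x_i)x_{\alpha i}/\sigma$, $\varepsilon_i=w(x_i)r_i/\sigma$ and $\xi_i=(z_i,\varepsilon_i)$. Let $\xi=(z,\varepsilon)$ be a generic copy, and define

$$g(b,\xi)=\rho(\varepsilon)-\rho(\varepsilon-z^tb),\qquad g_i(b)=g(b,\xi_i),\qquad G_n(b)=\sum_{i=1}^ng_i(b).$$

The *robust deviance* is

$$D_n=D_n(\alpha)=\sum_{i=1}^n\rho(\varepsilon_i)-R_n(\alpha)=\sup_{b\in\mathbb R^d}G_n(b). \tag{1.3}$$

We set $D_n(\emptyset)=0$. Theorem 4.2 of Qian and Künsch (1996) states that $D_n=O(\log\log n)$ a.s. for Huber's loss, under conditions which include $\sup_xw(x)\|x\|<\infty$. We replace these sufficient conditions by a necessary and sufficient one, for every convex loss and every nondecreasing rate.

Section 2 reviews earlier results and introduces the two series. Section 3 contains the main theorem and its consequences for selection. In section 4 we evaluate the series for Huber's loss with unbounded regressors. The proofs are collected in the appendix.

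## 2 The Penalty Term and the Robust Deviance

### 2.1 Sufficient Conditions

The rate $\log\log n$ goes back to Hannan and Quinn (1979); see Suzuki (2010) for least squares regression and Gassiat and van Handel (2013) for mixtures. Wu and Zen (1999) proved strong consistency of criteria based on M-estimation, under regularity conditions on the design and the errors. Qian and Wu (2006) and Yang, Song and Zhang (2019) treated generalized linear models, the latter with bounded regressors.

Laws of the iterated logarithm for M-estimators were given by Arcones (1994) and He and Wang (1995). Brunel, Dalalyan and Schreuder (2019) obtained nonasymptotic versions under curvature and boundedness or tail assumptions. For data with infinite variance, distributional results are available (Davis and Wu, 1997). We know of no earlier necessary and sufficient condition for the almost sure order of (1.3).

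It is useful to see how far the classical argument goes. For Huber's loss consider the following conditions, which are implied by (A.3), (A.4) and (A.5) of Qian and Künsch.

(C.1). $E[\psi(\varepsilon)\mid x]=0$ a.s.

(C.2). $P(|\varepsilon|\le\nu\mid x)>0$ a.s. for some $\nu\in(0,c)$.

(C.3). $P(x^tb=0)<1$ for every $b\neq0$.

The remainder $\Delta(\varepsilon,h)=\rho(\varepsilon-h)-\rho(\varepsilon)+h\psi(\varepsilon)$ satisfies

$$k_\nu\,1(|\varepsilon|\le\nu)\min(|h|,h^2)\le\Delta(\varepsilon,h)\le\min(h^2/2,\,2c|h|) \tag{2.1}$$

for some $k_\nu>0$. The lower bound is their Lemma A.1.

Under (C.1)–(C.3), the strong law and (2.1) give $G_n(b)\le\|b\|\,\|\sum_{i\le n}\psi(\varepsilon_i)z_i\|-kn\|b\|^2$ on a fixed small ball, for some $k>0$ and all large $n$. If $E\|z\|^2<\infty$, concavity and the law of the iterated logarithm yield $D_n=O(\log\log n)$. Without a second moment or without curvature, this argument is unavailable.

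### 2.2 Two Series

Return to a general convex loss. For $u>0$ and $\theta\ge0$ let

$$\Lambda_u(b,\theta)=\log E\exp\{\theta\,(g(b,\xi)\wedge u)\}.$$

Because of the truncation, this is finite and continuous in $(b,\theta)$ for every law of $\xi$. Define

$$I_n(t,u)=\inf_b\sup_{\theta\ge0}\{\theta t-n\Lambda_u(b,\theta)\},\qquad \kappa_u(b)=\max_{0\le\theta\le1/u}\{-\Lambda_u(b,\theta)\},$$

$$\Omega_n(u)=\{\xi:\ g(b,\xi)>u\text{ for some }b\text{ with }n\kappa_u(b)\le1\},\qquad \pi_n(u)=P(\xi\in\Omega_n(u)).$$

Here $I_n(t,u)$ is the smallest Chernoff exponent for gaining $t$ in steps of size at most $u$. The inequality $n\kappa_u(b)\le1$ describes the values $b$ that $n$ typical observations do not penalize by much more than $u$. Thus $\pi_n(u)$ is the probability that one observation gains $u$ at such a value.

The exponent $I_n(t,u)$ is nondecreasing in $t$ and nonincreasing in $u$. For $0<s\le1$, concavity gives $g(sb,\xi)\ge sg(b,\xi)$, and hence $\kappa_{su}(sb)\le\kappa_u(b)$. Therefore

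$$\Omega_n(u)\text{ is nonincreasing in both }n\text{ and }u. \tag{2.2}$$

Given a positive nondecreasing sequence $C_n$, consider

$$\sum_n\pi_n(\delta C_n) \tag{2.3}$$

and

$$\sum_n\frac1n\exp\{-I_n(aC_n,\delta C_n)\}. \tag{2.4}$$

With $\inf\emptyset=\infty$, their critical constants are

$$J=\inf\{\delta>0:\text{(2.3) converges}\},\qquad S=\inf\{a>0:\text{(2.4) converges for some }\delta>J\}.$$

Combining a series for large single terms with an exponential series is an idea from the theory of sums with infinite variance. See Pruitt (1981) and especially Einmahl and Li (2008, Theorem 5), on which the form of our result is modeled. Their results concern normalized sums, and $D_n$ need not be approximable by a function of one such sum.

## 3 Asymptotic Properties

By the Hewitt–Savage law,

$$L=L(\alpha)=\limsup_{n\to\infty}D_n(\alpha)/C_n$$

is almost surely a constant in $[0,\infty]$.

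**Theorem 3.1** *Let the $\xi_i$ be i.i.d. with an arbitrary law, let $\rho\ge0$ be convex, and let $C_n>0$ be nondecreasing.*

*(i) $D_n=O(C_n)$ a.s. if and only if (2.3) and (2.4) both converge for some $a,\delta>0$.*

*(ii) There is a constant $K_d$, depending only on $d$, such that*

$$K_d^{-1}(J+S)\le L\le K_d(J+S).$$

*In particular, $D_n=o(C_n)$ a.s. if and only if $J=S=0$.*

*(iii) If $J=0$, then $L=S$. The equality $L=S$ also holds, for every law, if $C_{qn}\ge2C_n$ for some integer $q$ and all large $n$.*

The choice $C_n=\log\log n$ characterizes the distributions for which the conclusion of Qian and Künsch's Theorem 4.2 holds.

Their Theorem 4.1, on wrong models, assumes $E\,w(x)\|x\|<\infty$ and convergence of the estimator in every model. A bound on the deviance can replace both assumptions.

**Theorem 3.2** *Let $\rho$ be Huber's loss and assume (C.1)–(C.3). If $D_n=o(n)$ a.s. in the full model, then every wrong model $\alpha$ satisfies*

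$$\liminf_{n\to\infty}\frac1n\Big\{R_n(\alpha)-\sum_{i=1}^n\rho(\varepsilon_i)\Big\}>0\quad a.s.$$

For correct $\alpha$ we have $R_n(\alpha_0)-R_n(\alpha)=D_n(\alpha)-D_n(\alpha_0)$, which is at most the deviance of the full model. The two theorems therefore give the following result. The phrase "for every $\beta$" means that the law of $(x,r)$ is held fixed.

**Corollary 3.1** *Let $\rho$ be Huber's loss and assume (C.1)–(C.3). Let $C(n,\alpha)=\lambda p_\alpha C_n$, where $\lambda>0$ and $C_n=o(n)$ is positive and nondecreasing. Let $L$ refer to the full model.*

*(i) If $\lambda>L$, the criterion is strongly consistent for every $\beta$.*

*(ii) If some correct $\alpha$ has $L(\alpha)>L(\alpha_0)+\lambda(p_\alpha-p_{\alpha_0})$, then almost surely $\hat\alpha\ne\alpha_0$ infinitely often. In particular, this happens at $\beta=0$ if $\lambda<L/p$.*

*(iii) Some $\lambda$ gives strong consistency for every $\beta$ if and only if (2.3) and (2.4), computed in the full model, both converge for some $a,\delta>0$.*

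## 4 Robustness against Leverage Points

In this section $\rho$ is Huber's loss, $z$ refers to the full model, and $C_n$ is nondecreasing with $C_n\to\infty$ and $C_n=o(n)$. We strengthen (C.1) and (C.2) as follows.

(C.4). $\varepsilon$ is independent of $x$, $E\psi(\varepsilon)=0$ and $P(|\varepsilon|<c)>0$.

Write $T(v)=P(|\varepsilon|>v)$. By a *design* we mean the law of $z$. Every law can occur when $w\equiv1$.

**Theorem 4.1** *Assume (C.4), and let $C_n/\log\log n$ be nondecreasing for large $n$. Put*

$$a^*=\inf\Big\{a>0:\sum_n n^{-1}T(aC_n)<\infty\Big\}.$$

*(i) If $a^*<\infty$, then $D_n=O(C_n)$ a.s. for every design. If $a^*=0$ and $C_n/\log\log n\to\infty$, then $D_n=o(C_n)$ a.s. for every design.*

*(ii) There is a design satisfying (C.3) for which $L\ge ca^*/2$.*

Take $C_n=\log\log n$ and $C_n=\log n$, and compare the series with integrals. This gives:

**Corollary 4.1** *Assume (C.4).*

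*(i) $D_n=O(\log\log n)$ a.s. for every design if and only if $Ee^{s|\varepsilon|}<\infty$ for some $s>0$.*

*(ii) RBIC is strongly consistent for every $\beta$ and every design satisfying (C.3) if and only if $E|\varepsilon|<\infty$.*

Huber's least favorable distribution has exponential tails. So in the working model (2.7) of Qian and Künsch, their bound needs no restriction on the regressors or the weights.

We next consider power tails.

(C.5). $z=(z',z'')$, where $E\|z'\|^2<\infty$ and $z'$ may be absent. For some $0<\tau<2$, we have $P(|b^tz''|>s)\asymp s^{-\tau}$ uniformly over unit vectors $b$ and $s\ge1$.

For example, $z'$ may be an intercept and $z''$ multivariate Student with $\tau$ degrees of freedom. Put

$$\varphi(u)=1\ \ (\tau<1),\qquad \varphi(u)=\log u\ \ (\tau=1),\qquad \varphi(u)=u^{\tau-1}\ \ (\tau>1).$$

**Theorem 4.2** *Assume (C.3)–(C.5), and let $T(v)\asymp v^{-\zeta}$ as $v\to\infty$, where $\zeta>0$. Then $L=0$ or $L=\infty$ according as*

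$$\sum_n\frac1{n\,C_n^{\zeta}\,\varphi(C_n)} \tag{4.1}$$

*converges or diverges. In particular, RBIC is strongly consistent for every $\beta$ if and only if $\zeta+(\tau-1)^+>1$.*

The critical penalty is thus $(\log n)^{1/\{\zeta+(\tau-1)^+\}}$, up to iterated logarithms. Taking $\tau>1$ shows that a first moment of $z$ does not suffice for the $\log\log n$ bound. Unweighted RBIC fails for Cauchy regressors and Cauchy errors. When RBIC fails under the conditions of the theorem, it fails at every $\beta$ supported on $z'$, by section 2.1 and Corollary 3.1(ii).

Finally, Theorem 3.1(iii) gives an exact constant for designs with infinite variance.

**Theorem 4.3** *Assume (C.4), with $\varepsilon$ symmetric, not a.s. zero, and $Ee^{s|\varepsilon|}<\infty$ for all $s$. Let $0<\tau<2$. Suppose that $s^\tau P(|z^tb|>s)\to A(b)$ as $s\to\infty$, uniformly over unit vectors $b$, where $A$ is bounded and bounded away from zero. Then*

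$$\Psi(\theta)=\int_0^\infty\big[Ee^{\theta\{\rho(\varepsilon)-\rho(\varepsilon-h)\}}-1\big]\,\tau h^{-\tau-1}\,dh$$

*has a unique positive zero $\theta^*$, and*

$$\limsup_{n\to\infty}\frac{D_n}{\log\log n}=\frac1{\theta^*}\quad a.s.$$

*The penalty $\lambda p_\alpha\log\log n$ is strongly consistent for every $\beta$ if $\lambda>1/\theta^*$. It is not strongly consistent at $\beta=0$ if $\lambda<1/\theta^*$.*

## 5 Conclusion

Two series decide whether the robust deviance is almost surely of a given order, for any i.i.d. data and any nonnegative convex loss. For Huber's loss, under (C.1)–(C.3), they also decide which sublinear penalty rates give strong consistency for every coefficient vector.

When $0<J<\infty$, the general theorem identifies the upper limit only within a factor depending on the dimension. Estimated scales and weights, growing dimension and nonconvex losses are not covered.

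## Appendix: Proofs

We use three known results.

*Helly's theorem.* A finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.

*Feige's inequality* (Feige, 2006, Theorem 1). If $X_i\ge0$ are independent with $EX_i\le1$, then for every $\eta>0$,

$$P\Big(\sum X_i<\sum EX_i+\eta\Big)\ge\min\{\eta/(1+\eta),\,1/13\}.$$

*The Wald–Wolfowitz–Noether theorem* (see Hájek, 1961). Consider arrays $(a_i)$ and $(t_i)$ of length $m\to\infty$. Suppose that $\sum a_i=0$, that $\max a_i^2/\sum a_i^2\to0$, and that the $t_i$ are uniformly bounded with empirical variance tending to $s^2>0$. For a uniform random permutation $\Pi$, the ratio $\sum t_ia_{\Pi(i)}/(\sum a_i^2)^{1/2}$ then converges in law to $N(0,s^2)$.

We begin with a lemma on sampling from numbers that are bounded only from above.

**Lemma A.1** *For $k\ge1$ and $\gamma\in(0,1)$ there is a constant $H_1$ with the following property. Let $m\ge H_1$ and $u>0$, and let $a_1,\dots,a_m\le u$ have mean $\bar a\ge-u$. Draw at random $k$ disjoint groups of size $l$, where $l\ge\gamma m$ and $m-kl\ge\gamma m$. Then the group sums $T_1,\dots,T_k$ satisfy*

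$$P\big(\min_jT_j\ge l\bar a-H_1u\big)\ge1/H_1.$$

**Proof:** First suppose that $\bar a=0$ and $|a_i|\le A$, and assume only $l\ge\gamma m/2$ and $m-kl\ge\gamma m/2$. We claim that, for some $H_0=H_0(k,\gamma)$,

$$P\big(\min_jT_j\ge-H_0A\big)\ge1/H_0. \tag{a.1}$$

Otherwise there is a sequence of counterexamples with $H_0\to\infty$. Put $v^2=\sum a_i^2$, so that $\operatorname{var}T_j\le v^2$. If $v/A$ is bounded along a subsequence, Chebyshev's inequality gives a contradiction.

If $v/A\to\infty$, then $m\to\infty$, and we may assume $l/m\to q$ with $q>0$ and $kq<1$. Apply the Wald–Wolfowitz–Noether theorem to linear combinations of the $T_j$. The vector $(T_j/v)$ converges to a centered normal law with the nonsingular covariance matrix $qI-q^2\mathbf 1\mathbf 1^t$. This law charges the positive orthant, again a contradiction.

In the general case, subtract $\bar a$, so that the mean is zero and $a_i\le2u$. Let $N=\lceil H_0/\gamma\rceil$ and $m\ge2N/\gamma$. With probability at least $(\gamma/2)^N$, none of the $N$ smallest values is drawn. Condition on this event.

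Let $A$ be the negative part of the smallest remaining value. The remaining values lie in $[-A,2u]$, and their mean is at least $NA/m$. Apply (a.1) to their centered values. With conditional probability at least $1/H_0$,

$$\min_jT_j\ge\gamma NA-H_0(A+2u)\ge-2H_0u.\qquad\square$$

The next lemma is the main tool. It makes the Chernoff bound uniform in $b$ without any covering argument. The use of Helly's theorem to fix a point by $d$ of the constraints is taken from the proof of the fractional Helly theorem (Matoušek, 2002, section 8.1) and from scenario optimization (Calafiore and Campi, 2006).

**Lemma A.2** *For $\eta\in(0,1]$ there is $H=H(d,\eta)$ with the following property. For $n\ge H$, $u>0$, $s\ge-nu$ and any closed convex $A\subset\mathbb R^d$,*

$$P\Big(\exists\,m\in[(1+\eta)n,4n],\ b\in A:\ \frac nm\sum_{i\le m}(g_i(b)\wedge u)>s+Hu\Big)\le He^{-I},$$

*where $I=\inf_{b\in A}\sup_{\theta\ge0}\{\theta s-n\Lambda_u(b,\theta)\}$.*

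**Proof:** Choose $k>d$ with $k/(k-d)\le1+\eta/4$, and let $l=\lceil n/(k-d)\rceil$. For $n\ge4k/\eta$ we have $kl\le(1+\eta/2)n$. Hence Lemma A.1 applies to every $m$ in the stated range, for large $n$, with $\gamma=\min\{1/(4k),\eta/8\}$.

Since $g_i\wedge u$ is concave, the sets

$$A_j=\Big\{b\in A:\sum_{(j-1)l<i\le jl}(g_i(b)\wedge u)\ge ls/n\Big\},\qquad j=1,\dots,k,$$

are i.i.d. closed convex sets. Let $F$ be the event that they have a common point.

On $F$, let $v$ be the common point of smallest norm. Apply Helly's theorem to the $A_j$ and the open ball $\{\|b\|<\|v\|\}$. It shows that $v$ is also the point of smallest norm in the intersection of some $d$ of the $A_j$.

For a fixed choice of $d$ indices, that point is independent of the other $k-d$ sets. Chernoff's bound, with $l(k-d)\ge n$, shows that it belongs to all of them with probability at most $e^{-I}$. Thus

$$P(F)\le\binom kd e^{-I}.$$

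Let $E_m$ be the event in the lemma for a given $m$, and put $E_m^*=E_m\setminus\bigcup_{m<m'\le4n}E_{m'}$. The events $E_m^*$ are disjoint, and $E_m^*$ is invariant under permutations of $\xi_1,\dots,\xi_m$.

On $E_m^*$, take a point $b$ witnessing $E_m$ and put $a_i=g_i(b)\wedge u$. Then $\bar a\ge-u$. If $H\ge kH_1$, also $l\bar a-H_1u\ge ls/n$. By Lemma A.1, at least a fraction $1/H_1$ of the permutations of $\xi_1,\dots,\xi_m$ produce a sample in $F$. Exchangeability gives $P(E_m^*\cap F)\ge P(E_m^*)/H_1$. Summing over $m$, we obtain $P(\bigcup E_m)\le H_1P(F)$. $\square$

**Lemma A.3** *If (2.3) and (2.4) converge at $(a,\delta)$, then for $0<\eta\le1/4$,*

$$L\le(1+\eta)^3\{a+H(d,\eta)\delta\}.$$

**Proof:** We first show that truncation eventually does not lower the deviance. For $n=2^j$ and $u=\delta C_n$, let $B_n$ be the event that

$$G_m(b)\ge0\quad\text{and}\quad\max_{i\le m}g_i(b)>u\qquad\text{for some }m\in(2n,4n]\text{ and some }b.$$

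On $B_n$, shrink $b$ towards zero until $u<\max_{i\le m}g_i(b)\le u+u/m$. Concavity preserves $G_m(b)\ge0$. Hence, for some $i\le m$,

$$g_i(b)>u,\qquad\sum_{i'\le m,\ i'\ne i}(g_{i'}(b)\wedge u)\ge-2u.$$

Fix $i$ and condition on $\xi_i$. Apply Lemma A.2 to the other observations, with $\eta=1$, $H'=H(d,1)$, $s=-(H'+2)u$, and $A$ the closure of $\{b:g_i(b)>u\}$. Restricting $\theta$ to $[0,1/u]$ and using the continuity of $\kappa_u$, we get

$$I\ge n\inf\{\kappa_u(b):g_i(b)>u\}-H'-2.$$

Let $N(\xi)$ be the number of integers $n\ge1$ with $\xi\in\Omega_n(\delta C_n)$. Then $EN<\infty$ by (2.3). If $n>N(\xi_i)$, then (2.2) gives $\xi_i\notin\Omega_{N+1}(\delta C_n)$. The last infimum is then at least $1/(N+1)$. Consequently, for large $n$,

$$P(B_n)\le4nH'e^{H'+3}\,Ee^{-n/(N+1)}.$$

Since $\sum_j2^je^{-2^j/(N+1)}\le2(N+1)$, only finitely many $B_{2^j}$ occur. So almost surely, for all large $m$ and all $n\ge m/2$,

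$$D_m\le\sup_b\sum_{i\le m}(g_i(b)\wedge\delta C_n). \tag{a.2}$$

Now choose $n_j\in[(1+\eta)^j,(1+\eta)^{j+1})$ to minimize $\exp\{-I_n(aC_n,\delta C_n)\}$ over the integers in that interval. By (2.4) these minima are summable. Every large $m$ lies in some interval $[(1+\eta)n_j,(1+\eta)^3n_j]$, and $(1+\eta)^3\le2$. Lemma A.2, the Borel–Cantelli lemma and (a.2) now give, eventually,

$$D_m\le\frac m{n_j}(a+H\delta)C_{n_j}\le(1+\eta)^3(a+H\delta)C_m.\qquad\square$$

The two lower bounds use exponential tilting. Given $b$, $u$ and $\theta$, write $Y=g(b,\xi)\wedge u$ and $\Lambda=\Lambda_u(b,\cdot)$, and define

$$X=\theta Y-\Lambda(\theta),\qquad dQ=e^XdP.$$

Then $\mu=E_QY=\Lambda'(\theta)$, with a right derivative at $\theta=0$. The relative entropy of $Q$ with respect to $P$ is $E_QX=\theta\mu-\Lambda(\theta)$. We also write $Q$ for the product measure.

**Lemma A.4** *$L\ge J$.*

**Proof:** Suppose that (2.3) diverges at $\delta$. Fix $\eta\in(0,1/4)$ and an integer $q\ge1/\eta$. We claim that there is $\omega=\omega(\eta)>0$ such that

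$$qm\,\kappa_u(b)\le1\quad\Longrightarrow\quad P\{G_{m-1}(b)\ge-3\eta u\}\ge\omega. \tag{a.3}$$

Let $\theta$ minimize $\Lambda$ on $[0,1/u]$, and write $\kappa=\kappa_u(b)$. If $\theta<1/u$, then $\mu\ge0$. If $\theta=1/u$, convexity gives $\mu\ge u\Lambda(1/u)=-u\kappa$. In both cases $\theta\mu\le0$, so $E_QX\le\kappa$.

Apply Feige's inequality under $Q$ to the variables $(u-Y_i)/(2u)$. The event $B=\{\sum_{i<m}Y_i\ge-3\eta u\}$ has

$$Q(B)\ge\omega_0=\min\{\eta/(1+\eta),1/13\}.$$

The entropy inequality $Q(B)\log\{1/P(B)\}\le(m-1)\kappa+\log2$ gives $P(B)\ge e^{-2/\omega_0}$. This proves (a.3).

The events $U_m=\{\xi_m\in\Omega_{qm}(\delta C_{qm})\}$ are independent. By (2.2) their probabilities have infinite sum. On $U_m$, conditionally on $\xi_m,\xi_{m+1},\dots$, (a.3) shows that

$$D_m\ge(1-3\eta)\delta C_m$$

with probability at least $\omega$.

Decompose $\bigcup_{m_0\le m\le m_1}U_m$ according to the last index that occurs, and let $m_1\to\infty$. For every $m_0$, the last display holds for some $m\ge m_0$ with probability at least $\omega$. Since $L$ is constant, $L\ge(1-3\eta)\delta$. Let $\eta\downarrow0$. $\square$

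**Lemma A.5** *Let $0<\eta<1/4$ and $\gamma=\eta^3/200$. If (2.4) diverges at $(a,\delta)=(a,\gamma a)$, then $L\ge(1-3\eta)a$.*

**Proof:** In each dyadic block choose an $n$ maximizing $\exp\{-I_n(aC_n,\gamma aC_n)\}$. Keep a suitable residue class of blocks modulo 5, and discard zero terms and finitely many initial ones. We obtain integers $n_j\ge\eta/\gamma$ with $n_{j+1}\ge16n_j$, and finite numbers

$$\ell_j=1+I_{n_j}(aC_{n_j},\gamma aC_{n_j}),\qquad\sum_je^{-\ell_j}=\infty.$$

Fix $j$, and write $n=n_j$, $\ell=\ell_j$, $t=aC_n$ and $u=\gamma t$. Choose $b=b_j$ such that $\theta t-n\Lambda(\theta)\le\ell$ for all $\theta\ge0$.

The function $(1-\eta)\theta t-n\Lambda(\theta)$ vanishes at zero and is at most $\ell-\eta\theta t$. It therefore has a maximizer $\theta\le\ell/(\eta t)$. Tilt with this $\theta$, and call the resulting measure $Q_j$. Then $\mu\ge(1-\eta)t/n$, with equality if $\theta>0$. Hence

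$$0\le E_{Q_j}X\le\ell/n,\qquad X\le\theta u+E_{Q_j}X\le2\gamma\ell/\eta.$$

We use the elementary inequality $x^2e^x\le(2+x^+)(xe^x-e^x+1)$. For $x\le0$ it follows from $xe^x-e^x+1=\int_0^xse^s\,ds$. For $x>0$ the difference of the two sides is $(x-2)e^x+x+2\ge0$. Taking $P$-expectations gives

$$E_{Q_j}X^2\le(2\ell+2\gamma\ell^2/\eta)/n.$$

Put $m_j=\lfloor(1-\eta)n_j\rfloor$ and $B=100/\eta$. Let $Z_{j,m}$ be the sum of $X$ over the first $m$ observations. Define $E_j$ to be the event that

$$G_{m_j}(b_j)\ge(1-3\eta)t\qquad\text{and}\qquad Z_{j,m_i}\le2^{i-j}\ell_j+B\quad\text{for all }i\le j.$$

Apply Feige's inequality to $(u-Y_i)/u$. Since $m_j\mu-u\ge(1-3\eta)t$, the first requirement has $Q_j$-probability at least $1/13$. Since $m_i\le(1-\eta)16^{i-j}n$, Chebyshev's inequality bounds the $Q_j$-probability that the second fails by

$$\sum_{i\le j}4^{i-j}\,\frac{2\ell+2\gamma\ell^2/\eta}{(\eta\ell+B)^2}\le\frac43\Big(\frac1{2\eta B}+\frac{2\gamma}{\eta^3}\Big)<\frac1{26}.$$

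So $Q_j(E_j)\ge1/26$.

Now let $W_j=\exp(Z_{j,m_j}-\ell_j)1_{E_j}$. Under $P$,

$$0\le W_j\le e^B,\qquad e^{-\ell_j}/26\le EW_j\le e^{-\ell_j}.$$

For $i<j$,

$$E(W_j\mid\xi_1,\dots,\xi_{m_i})\le e^{B-(1-2^{i-j})\ell_j}\le e^{B+1}\big(e^{-\ell_j}+e^{-2^{j-i}}\big).$$

The last step follows by considering $\ell_j\le2^{j-i}$ and $\ell_j>2^{j-i}$ separately.

Given $j_0$, sum over a finite range starting at $j_0$, long enough that $\Sigma=\sum e^{-\ell_j}\ge1$. Then

$$E\sum W_j\ge\Sigma/26,\qquad E\Big(\sum W_j\Big)^2\le5e^{B+1}\Sigma^2.$$

By the Cauchy–Schwarz inequality, $P(\bigcup_{j\ge j_0}E_j)$ has a positive lower bound independent of $j_0$. On $E_j$ we have $D_{m_j}\ge(1-3\eta)aC_{m_j}$. The result follows because $L$ is constant. $\square$

**Proof of Theorem 3.1:** If (2.4) converges, it also converges for larger $a$ and smaller $\delta$. Lemma A.3 therefore gives

$$L\le(1+\eta)^3\{S+H(d,\eta)J\}.$$

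For the lower bound, let $0<a<S$ and take $\gamma$ from Lemma A.5. If $\gamma a>J$, then (2.4) diverges at $(a,\gamma a)$, so $L\ge(1-3\eta)a$. Otherwise Lemma A.4 gives $L\ge J\ge\gamma a$.

Fixing $\eta$ and using $L\ge J$ proves (ii). Part (i) follows from (ii) and Lemma A.3. If $J=0$, only the first case of the lower bound occurs, and letting $\eta\downarrow0$ gives $L=S$.

Finally, suppose that $C_{qn}\ge2C_n$. By (2.2), $\pi_{qn}(\delta C_{qn})\le\pi_n(2\delta C_n)$. The terms of (2.3) are monotone, so convergence at $2\delta$ implies convergence at $\delta$. Thus $J=0$ or $J=\infty$. In the latter case $L=S=\infty$. $\square$

**Proof of Theorem 3.2:** Work in the full model. By (C.3) we can choose $t_0$ such that $P(z^tb\ne0,\|z\|\le t_0)>0$ for all $b\ne0$. Write $G_n=G_n'+G_n''$, where $G_n'$ contains the terms with $\|z_i\|\le t_0$.

These terms are uniformly Lipschitz in $b$. By the strong law and (C.1), $G_n'/n$ converges a.s., locally uniformly, to $-M_0$, where

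$$M_0(b)=E[\Delta(\varepsilon,z^tb);\ \|z\|\le t_0].$$

By (2.1) and (C.2), $0<M_0(b)\le t_0^2\|b\|^2/2$ for $b\ne0$.

For $0<s<1$, concavity gives

$$G_n''(b)\le G_n''(sb)/s\le\{D_n-G_n'(sb)\}/s.$$

Since $D_n=o(n)$, for every $r_0>0$ we obtain

$$\limsup_n\sup_{\|b\|=r_0}G_n(b)/n\le-\min_{\|b\|=r_0}M_0(b)+st_0^2r_0^2/2.$$

The right side is negative for small $s$. By concavity the same bound holds over $\|b\|\ge r_0$. In a wrong model, every coefficient vector is at distance at least $r_0=\min_{j\in\alpha_0}|\beta_j|$ from $\beta$. $\square$

From now on $\rho$ is Huber's loss and (C.4) holds. The letter $K$ denotes constants, free of $n$, $u$ and $b$, which may change from line to line. Put

$$V_u(b)=E\min\{\rho(z^tb)/u,\,1\}.$$

Part (a) of the next lemma is a truncated form of the central condition of van Erven et al. (2015).

**Lemma A.6** *(a) For $v_0\ge c/2$ there are $\theta_0>0$ and $K$ such that $\Lambda_u(b,\theta)\le-V_{1/\theta}(b)/K$ for all $b$, whenever $0<\theta\le\theta_0$ and*

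$$T(v)\exp\{\theta\min(4cv,u)\}\le1/20\qquad\text{for all }v\ge v_0. \tag{a.4}$$

*(b) For large $u$ we have $\kappa_u(b)\ge V_u(b)/K$ for all $b$, and*

$$\pi_n(u)\le T(u/c)\,P\{\exists\,b:\ nV_u(b)\le K,\ c|z^tb|>u\}, \tag{a.5}$$

$$\pi_n(u)\ge T(2u/c)\,P\{\exists\,b:\ 8nV_u(b)\le1,\ c|z^tb|\ge2u\}. \tag{a.6}$$

*(c) Under (C.5), for large $u$ and $\|b''\|\le1$,*

$$V_u(0,b'')\asymp\|b''\|^\tau u^{-\tau}\varphi(u). \tag{a.7}$$

*If also $u/n$ is small, then $\pi_n(u)\ge T(2u/c)/\{Kn\varphi(u)\}$.*

**Proof:** (a) Condition on $z^tb=h$, and put $Y_h=\rho(\varepsilon)-\rho(\varepsilon-h)$. Then $|Y_h|\le c|h|$. By (2.1) and (C.4), $M(h)=-EY_h$ satisfies

$$\rho(h)/K\le M(h)\le\min\{4\rho(h),\,h^2/2\}.$$

If $|h|\le4v_0$ and $\theta_0$ is small enough, then

$$Ee^{\theta(Y_h\wedge u)}-1\le-\theta M(h)+\theta^2c^2h^2\le-\theta M(h)/2.$$

Now let $|h|>4v_0\ge2c$. Since $c|t|-c^2/2\le\rho(t)\le c|t|$, we have $Y_h\le-c|h|/4$ on $\{|\varepsilon|\le|h|/4\}$. Put $y=\theta c|h|$. Using (a.4) and $e^x-1\le(x\wedge1)e^x$ for $x\ge0$,

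$$Ee^{\theta(Y_h\wedge u)}-1\le-\frac{19}{20}(1-e^{-y/4})+T(|h|/4)\big(e^{y\wedge\theta u}-1\big)\le-\frac{y\wedge1}5+\frac{y\wedge1}{20}.$$

Since $y\ge\theta\rho(h)$, averaging over $h$ and using $\log x\le x-1$ proves (a).

(b) Take $\theta=1/u$ in (a), with $T(v_0)\le1/(20e)$. This gives $\kappa_u\ge V_u/K$. Then (a.5) follows from independence and $g(b,\xi)\le c\min(|\varepsilon|,|z^tb|)$.

For (a.6), let $u\ge c^2$ and $\theta\le1/u$. If $c|h|\le u$, truncation has no effect, and $Ee^{\theta Y_h}\ge1-4\rho(h)/u$. If $c|h|>u$, then $\rho(h)\ge u/2$. It follows that $e^{\Lambda_u(b,\theta)}\ge1-4V_u(b)$. Hence $\kappa_u(b)\le8V_u(b)$ whenever $V_u(b)\le1/8$.

Suppose that $|\varepsilon|>2u/c$ and that $b$ is as in (a.6). Multiply $b$ by a number in $[-1,1]$ so that $z^tb=\operatorname{sign}(\varepsilon)\,2u/c$. This does not increase $V_u(b)$. By convexity, $g(b,\xi)\ge\rho(2u/c)>u$. Thus $\xi\in\Omega_n(u)$.

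(c) Use (C.5) in the identity

$$V_u(0,b'')=\frac1u\int_0^{\rho^{-1}(u)}\psi(h)\,P(|(b'')^tz''|>h)\,dh.$$

This gives $V_u(0,b'')\asymp\|b''\|^\tau u^{-1}(1+\int_1^uh^{-\tau}dh)$, which is (a.7). For the last assertion, use (a.6) with a fixed vector $b=(0,b'')$ such that $\|b''\|^\tau=u^\tau/\{Kn\varphi(u)\}$, where $K$ is large. This norm is at most one when $u/n$ is small. $\square$

**Proof of Theorem 4.1:** Part (ii) follows from Lemmas A.4 and A.6(c), using a multivariate Student design with $\tau=1/2$.

For (i) we first bound $J$. Condition on $z$, let $b$ be as in (a.5), and put $\tilde b=cb/u$. For $u\ge c^2$ we have $\rho(uh/c)/u\ge\frac12(h^2\wedge1)$. Hence independent copies $z_j$ of $z$ satisfy $E\{(z_j^t\tilde b)^2\wedge1\}\le2K/n$.

Take $m=\lfloor n/(4K)\rfloor$ such copies. By Markov's inequality, with probability at least $1/2$,

$$\sum_{j\le m}(z_j^t\tilde b)^2<1<(z^t\tilde b)^2.$$

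On this event the leverage of $z$ among the $m+1$ vectors exceeds $1/2$. The leverages are exchangeable and sum to at most $d$, so this has unconditional probability at most $2d/(m+1)$. The probability in (a.5) is therefore at most $4d/(m+1)$. Hence $\pi_n(u)\le KT(u/c)/n$, and

$$J\le ca^*. \tag{a.8}$$

To bound $S$, fix $a_0>a^*$ and put $\delta=4ca_0>J$. Convergence and monotonicity give $T(a_0C_m)\le1/\log m$ for $m\ge n_0$, where $n_0$ is large. Put

$$v_0=\max(c/2,\,a_0C_{n_0}),\qquad u=\delta C_n,\qquad \theta=\min\Big\{\theta_0,\ \frac{\log\log n}{8ca_0C_n}\Big\}.$$

For large $n$ it suffices to check (a.4) for $v_0\le v\le a_0C_n$. Let $m\le n$ be the largest integer with $a_0C_m\le v$. Then $m\ge n_0$. The monotonicity of $C_n/\log\log n$ gives $4c\theta v\le\frac12\log\log(m+1)$. So

$$T(v)e^{4c\theta v}\le\frac{\sqrt{\log(m+1)}}{\log m}\le\frac1{20},$$

provided that $n_0$ was chosen large enough.

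Lemma A.6(a) now yields

$$I_n(aC_n,\delta C_n)\ge\theta aC_n=a\min\Big\{\theta_0C_n,\ \frac{\log\log n}{8ca_0}\Big\}.$$

Thus $S<\infty$. If $C_n/\log\log n\to\infty$, then $S\le8ca_0$ for every $a_0>a^*$. Theorem 3.1 completes the proof. $\square$

**Proof of Theorem 4.2:** If (4.1) diverges, Lemma A.6(c) gives $J=\infty$. Assume that it converges, and let $u=\delta C_n$ for an arbitrary $\delta>0$.

By (C.3), compactness of the unit sphere, and $\rho(sh)\ge s^2\rho(h)$ for $0\le s\le1$,

$$uV_u(b)\ge E\{\rho(z^tb)\wedge1\}\ge(\|b\|^2\wedge1)/K\qquad(u\ge1). \tag{a.9}$$

Hence $nV_u(b)\le K$ implies $\|b\|^2\le Ku/n$ for large $n$. Write $b=(b',b'')$. Since $\rho(h+h')\le2\rho(h)+(h')^2$, we also get

$$V_u(0,b'')\le2V_u(b)+\|b'\|^2E\|z'\|^2/u\le K/n.$$

By (a.7), $\|b''\|^\tau\le Ku^\tau/\{n\varphi(u)\}$. The event in (a.5) therefore forces $\|z'\|^2\ge n/K$ or $\|z''\|^\tau\ge n\varphi(u)/K$. Thus

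$$\pi_n(u)\le P(\|z'\|^2\ge n/K)+\frac K{n\,u^\zeta\varphi(u)}.$$

This is summable for every $\delta$, so $J=0$.

Convergence of (4.1) and monotonicity also imply $C_n^{\zeta+1}\ge\log n$ for large $n$. Take $\theta=\zeta\log u/(2u)$. We have $T(v)\le Kv^{-\zeta}$, and $\log(Kv^{-\zeta})+4c\theta v$ is convex in $v$. It therefore suffices to check (a.4) with this bound at $v=v_0$ and $v=u/(4c)$. Both checks succeed for a large fixed $v_0$ and all large $n$.

Lemma A.6(a) gives

$$I_n(aC_n,\delta C_n)\ge\frac{a\zeta}{2\delta}\log(\delta C_n).$$

For any $a>0$ this eventually exceeds $2\log\log n$ if $\delta$ is small enough. Hence $S=0$ and $L=0$. The statement on RBIC follows from Corollary 3.1 with $C_n=\log n$. $\square$

**Proof of Theorem 4.3:** Put $f(h,\theta)=Ee^{\theta Y_h}-1$. This function is continuous and even in $h$. Locally uniformly in $\theta$, it is bounded in absolute value by $K(h^2\wedge1)$. Hence $\Psi$ is finite and strictly convex, with $\Psi(0)=0$.

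As $\theta\downarrow0$, the ratio $f(h,\theta)/\theta$ decreases to $-M(h)$. So $\Psi$ is negative for small $\theta>0$. For large $\theta$, the bound $f\ge-\min(1,\theta h^2/2)$ shows that the negative part of $f$ contributes $O(\theta^{\tau/2})$. Since $P(\varepsilon>0)>0$, the function $f$ grows exponentially in $\theta$, uniformly on some interval of positive $h$. Thus $\Psi(\theta)\to\infty$, and $\theta^*$ exists and is unique.

The tails $\|b\|^{-\tau}P(|z^tb|>h)$ are bounded by $Kh^{-\tau}$. As $b\to0$ they differ from $A(b/\|b\|)h^{-\tau}$ by $o(1)$, uniformly in the direction. Together with the bound on $f$, this gives, for each $\theta$,

$$Ef(z^tb,\theta)=\|b\|^\tau\{A(b/\|b\|)\Psi(\theta)+o(1)\}\qquad(b\to0). \tag{a.10}$$

Take $C_n=\log\log n$. Then $a^*=0$, so $J=0$ by (a.8), and $L=S$. Write $t=aC_n$ and $u=\delta C_n$.

For the upper bound, fix $0<\theta<\theta^*$. By (a.10), $\Lambda_u(b,\theta)\le0$ on a fixed ball around zero. Outside that ball, Lemma A.6(b) and (a.9) give $n\kappa_u(b)\ge n/(Ku)$. Hence $I_n(t,u)\ge\theta t$ for large $n$, and $S\le1/\theta^*$.

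For the lower bound, let $k^*>0$ be a subgradient of $\Psi$ at $\theta^*$, and fix a unit vector $b^0$. Put $b_n=s_nb^0$, where

$$ns_n^\tau A(b^0)=t/k^*.$$

Truncation at $u$ changes $f(h,\theta)$ only when $c|h|>u$, and then by a bounded amount. Its effect on (a.10) is $O(s_n^\tau u^{-\tau})=o(s_n^\tau)$. Therefore, for every $\theta\ge0$,

$$\theta-\frac nt\Lambda_u(b_n,\theta)\ \longrightarrow\ \theta-\frac{\Psi(\theta)}{k^*}.$$

These functions are concave. Their limit has its unique maximum at the interior point $\theta^*$, with value $\theta^*$, so their suprema converge to $\theta^*$. Hence $I_n(t,u)\le(\theta^*+o(1))t$. For $a<1/\theta^*$, the series (2.4) thus diverges for every $\delta$. This proves $L=1/\theta^*$.

The tail assumption implies (C.3) and is inherited by every nonempty submodel. At $\beta=0$ all these models are correct and have $L(\alpha)=1/\theta^*$. The last assertions follow from Corollary 3.1(i), and from Corollary 3.1(ii) applied to a model with one variable. $\square$
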